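# LEARNING THE BAYES RULE FOR LABEL-SHIFTED POSITIVE UNLABELED DATA UNDER UNKNOWN SELECTION BIAS

Claude

*Autonomous unpublished manuscript*

Two positive unlabeled (PU) samples share their class-conditional distributions, have different class priors, and are labeled in an object-dependent way. Mielniczuk and Wawrzeńczyk (2025) expressed the Bayes rule for this setting through a posterior probability that the source sample does not identify. We show that the label shift itself makes the rule learnable, with no model for the propensity score and no positivity condition on it, and we determine the sample size needed. The two propensity scores may differ. The upper and lower bounds match in the size of the shift, label frequency, VC dimension, margin, accuracy and confidence. They do so up to constants for half-spaces, and up to one logarithm for every class of VC dimension at least four. The required number of labeled observations does not depend on the VC dimension. We also find, up to constants, the largest tolerable change of label frequency and the largest tolerable error in the source prior.

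**Keywords:** positive unlabeled learning, label shift, selection bias, Bayes classifier, identifiability, minimax sample complexity.

## 1. Label-shift augmented PU model with unknown propensities: An introduction

Selection bias and label shift are usually treated as two separate obstacles to classification. This paper shows that the second can be used to remove the first, and determines the cost of doing so.

We begin with notation. Let $X\in\mathbb R^p$ be a feature vector, $Y\in\{-1,1\}$ its class, and $S\in\{0,1\}$ the labeling indicator, where $S=1$ implies $Y=1$. Target variables are written $(\widetilde X,\widetilde Y,\widetilde S)$. Both populations have class-conditional laws $P_+$ and $P_-$. The source prior is $\pi$, and we write $t$ for the target prior $\widetilde\pi$. The laws of $X$ and $\widetilde X$ are therefore

$$P=\pi P_++(1-\pi)P_-,\qquad Q=tP_++(1-t)P_-.$$

A positive object $x$ is labeled with probability $e(x)$ in the source and $\widetilde e(x)$ in the target. These propensity scores are arbitrary measurable functions with values in $[0,1]$. The labeled parts of $P$ and $Q$ are

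$$dP_1=\pi e\,dP_+,\qquad dQ_1=t\widetilde e\,dP_+,$$

and the unlabeled parts are $P_0=P-P_1$ and $Q_0=Q-Q_1$. The label frequencies are $c=\int e\,dP_+$ and $\widetilde c=\int\widetilde e\,dP_+$, both assumed positive. The probabilities of being labeled are $\gamma=\pi c$ and $\widetilde\gamma=t\widetilde c$. We denote by $y(x)$ and $s(x)$ the posterior probabilities of $Y=1$ and $S=1$, and by $\widetilde y(x)$ and $\widetilde s(x)$ their target versions.

We observe two independent iid samples, $(X_i,S_i)_{i\le n}$ and $(\widetilde X_i,\widetilde S_i)_{i\le m}$. The task is to predict $\widetilde Y$ from a new pair $(\widetilde X,\widetilde S)$. Labeled objects are positive, so a rule is described by the set $A$ on which unlabeled objects are declared positive. Its misclassification probability minus the Bayes risk is denoted by $\mathcal E(A)$.

This prediction problem was introduced without shift by Wawrzeńczyk and Mielniczuk (2024). Theorem 1 of Mielniczuk and Wawrzeńczyk (2025) states that, if $e=\widetilde e$, the Bayes rule under label shift is

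$$\frac{y(x)-s(x)}{1-y(x)}>\theta,\qquad \theta=\frac{\pi}{1-\pi}\,\frac{1-t}{t}.\tag{1}$$

They take $\pi$ as known, estimate $y$ from the source sample, and leave the case $e\ne\widetilde e$ open.

The source law does not determine the left-hand side of (1). Take two equiprobable points, $\pi=1/2$ and $s\equiv0.1$. The posteriors $y=(0.8,0.2)$ and $y=(0.2,0.8)$ give the same law of $(X,S)$, but opposite rules for all $\theta\in(1/8,7/2)$. Thus plugging a source-only estimate of $y$ into (1) cannot be consistent over the whole model.

Existing guarantees under selection bias use further information. Coudray *et al.* (2023) assume that the propensity is known at labeled points and bounded below by some $e_{\min}>0$. For VC dimension $V$ they obtain the rate $\sqrt{V/(ne_{\min})}$, and $V/(ne_{\min}h)$ up to a logarithm under margin $h$. The selected-at-random bounds of Mansouri and Ben-David (2025) assume deterministic classes and a weight ratio bounded below. Work on prior shift for PU data (Charoenphakdee and Sugiyama, 2019; Mielniczuk *et al.*, 2026) uses an unbiased sample of positives.

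The closest idea to ours is that of learning from two mixtures of the same two components (Scott *et al.*, 2013; Menon *et al.*, 2015; Lu *et al.*, 2019; Kumagai *et al.*, 2026). There the mixing proportions are either given or identified through irreducibility conditions. Hammoudeh and Lowd (2020) use this device for PU data whose positive class shifts, starting from an unbiased source sample. Here the target proportion must be recovered from biased labels, and its error interacts with the size of the shift. For known class-conditional densities, the effect of an estimated prior was studied by Jiao *et al.* (2012).

Our contributions are as follows.

(i) We replace (1) by a rule written in observable terms and valid for different propensities (Theorem 1).

(ii) We prove a finite-sample guarantee for its empirical version, allowing for drift in the label frequency and for error in $\pi$ (Theorem 2).

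(iii) We prove that the conditions of this guarantee on sample size, drift and prior error are each necessary (Theorem 3).

Theorem 1 is a short consequence of the two-mixture idea. Theorems 2 and 3 are the main results.

## 2. Main theoretical results

Section 2.1 collects structural facts, Section 2.2 gives the Bayes rule, and Section 2.3 analyzes its empirical version.

Throughout, $t\neq\pi$ and $\pi,t\in[a,1-a]$ for a fixed $a\in(0,1/2)$. The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $a$. Classes of sets are assumed to satisfy the usual measurability conditions.

### 2.1. General results

Define

$$g(t)=\frac12\Big(\frac{1-\pi}{1-t}+\frac{\pi}{t}\Big),\qquad k(t)=\frac12\Big(\frac{1-\pi}{1-t}-\frac{\pi}{t}\Big)=\frac{t-\pi}{2t(1-t)}.\tag{2}$$

We write $g,k$ for their values at the true $t$, and use dots for derivatives. Put

$$\Delta=|t-\pi|,\qquad t^*=\frac{\sqrt\pi}{\sqrt\pi+\sqrt{1-\pi}},\qquad \kappa=|t-t^*|.$$

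Finally, let

$$r=dP/dQ,\qquad v=2\widetilde y-1,\qquad w=v-\widetilde s,\qquad W(A)=\int_Aw\,dQ.$$

Any law $Q$ and function $v$ with $|v|\le1$ and $\int v\,dQ=2t-1$ define class-conditional laws through

$$dP_+=\frac{1+v}{2t}\,dQ,\qquad dP_-=\frac{1-v}{2(1-t)}\,dQ.\tag{3}$$

**Lemma 1.**

*(i) The set $A^*=\{w>0\}$ is a Bayes rule, and*
$$\mathcal E(A)=W(A^*)-W(A)=\int_{A\triangle A^*}|w|\,dQ.$$

*(ii) We have $r=g-kv\le1/a$.*

*(iii) Let $t'\in(0,1)\setminus\{\pi\}$ and $v'=(g(t')-r)/k(t')$. If $|v'|\le1$, then $(Q,v',t')$ defines through (3) a model with source prior $\pi$ and the same $P$ and $Q$.*

*(iv) We have $1/2\le g\le1/a$, $|k|<g$, $2\Delta\le|k|\le\Delta/a$, $\dot k\ge1/2$ and $|\dot g(t)|\ge\kappa$. For $t'\in[a/2,1-a/2]$,*
$$|k(t')-k|\lesssim|t'-t|,\qquad |g(t')-g|\lesssim\kappa|t'-t|+|t'-t|^2.$$

*Proof.*

(i) The measure of unlabeled target positives is $tP_+-Q_1$, and $W=tP_+-Q_1-(1-t)P_-$. Hence the risk of $A$ is $t(1-\widetilde c)-W(A)$.

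(ii) Insert (3) into $P=\pi P_++(1-\pi)P_-$. The result is a convex combination of $\pi/t$ and $(1-\pi)/(1-t)$.

(iii) From (2), $g(t')-1=(2t'-1)k(t')$, so $\int v'\,dQ=2t'-1$. By (ii), the source law of the new model has $Q$-density $g(t')-k(t')v'=r$.

(iv) Direct differentiation gives
$$\dot k=\frac12\Big(\frac{1-\pi}{(1-t)^2}+\frac\pi{t^2}\Big),\qquad \ddot g=\frac{1-\pi}{(1-t)^3}+\frac\pi{t^3}\ge1,\qquad\dot g(t^*)=0.$$
Both $\dot k$ and $\ddot g$ are $\lesssim1$ on $[a/2,1-a/2]$, and $t^*$ lies between $\pi$ and $1/2$. The claims follow from (2) and Taylor's formula. ∎

We shall use the following result of Li *et al.* (2001); see also Theorem 2.11 of Har-Peled and Sharir (2011).

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let a class of sets have VC dimension at most $V\ge1$, let $\nu\in(0,1]$, and let $\eta,\delta\in(0,1/2]$. Let $\widehat\mu$ be the empirical measure of at least*
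$$C_0\,\frac{V\log(2/\nu)+\log(1/\delta)}{\eta^2\nu}$$
*iid observations from $\mu$. Then, with probability at least $1-\delta$, every set $D$ in the class satisfies $|\widehat\mu(D)-\mu(D)|\le\eta(\mu(D)+\nu)$.*

### 2.2. The Bayes rule in observable terms

**Theorem 1.** *Let $e$ and $\widetilde e$ be arbitrary.*

*(i) We have*
$$kW=gQ-P-kQ_1.\tag{4}$$
*The Bayes rule declares an unlabeled $x$ positive when $(g-r(x))/k>\widetilde s(x)$. Its risk is*
$$\frac{1-\widetilde\gamma}2-\frac12\int\Big|\frac{g-r}k-\widetilde s\Big|\,dQ.$$

*(ii) If $\widetilde c=c$, then $\pi$ and the two observable laws determine $t$, $P_+$, $P_-$ and the Bayes rule. They also determine both propensities $P_+$-almost everywhere.*

*(iii) If $\widetilde e=e$, then $kW=gQ_0-P_0$, and on the unlabeled stratum rule (1) reads $(t-\pi)(g-dP_0/dQ_0)>0$.*

*Proof.*

(i) Lemma 1(ii) gives $v=(g-r)/k$, which proves (4) and the form of the rule. The Bayes risk is $t(1-\widetilde c)-\frac12\int(|w|+w)\,dQ$, and $\int w\,dQ=t(1-\widetilde c)-(1-t)$.

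(ii) As in Eqn. (6) of Mielniczuk and Wawrzeńczyk (2025), $t=\pi\widetilde\gamma/\gamma$. This determines $v$, then $P_\pm$ by (3), and then the propensities from $P_1$ and $Q_1$.

(iii) In this case $P_1=(\pi/t)Q_1=(g-k)Q_1$. Substitute this into (4). ∎

### 2.3. The empirical Bayes rule and its sample size

Fix a class $\mathcal A$ of VC dimension $V\ge1$ and a working value $\pi_0$ of the source prior. Hats on $P,Q,Q_1,\gamma,\widetilde\gamma$ denote empirical versions. Let
$$\widehat t=\pi_0\widehat{\widetilde\gamma}/\widehat\gamma$$
be the direct estimator of Mielniczuk and Wawrzeńczyk (2025). Compute $\widehat g,\widehat k$ from (2) with $(\pi_0,\widehat t)$ in place of $(\pi,t)$, and set

$$\widehat A\in\arg\max_{A\in\mathcal A}\Big\{\frac{\widehat g\,\widehat Q(A)-\widehat P(A)}{\widehat k}-\widehat Q_1(A)\Big\}.\tag{5}$$

If $\widehat t$ is undefined or lies outside $(0,1)\setminus\{\pi_0\}$, any set is returned. Criterion (5) is a two-mixture risk in the sense of Lu *et al.* (2019), with an estimated proportion and a correction for labeled objects. Its only inputs besides the data are $\mathcal A$ and $\pi_0$.

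For an accuracy $\varepsilon\in(0,1]$, let $u\in[\varepsilon,1]$ satisfy

$$Q(|w|<u)\le\varepsilon/u.\tag{6}$$

This condition covers the usual situations:

- With no assumption at all, it holds with $u=\varepsilon$.
- Under the margin $|w|\ge h$ of Massart and Nédélec (2006), it holds with $u=\max(h,\varepsilon)$.
- Under the condition $Q(|w|<z)\le Kz^\alpha$, $K\ge1$, of Tsybakov (2004), it holds with $u=\max\{\varepsilon,(\varepsilon/K)^{1/(1+\alpha)}\}$.

For $\delta\in(0,1/8]$, put $L=\log(1/\delta)$ and define, with $1/0=\infty$,

$$\omega=\min\Big\{\Delta,\ \frac{u\Delta}\kappa,\ \sqrt{u\Delta},\ \Delta\Big(u+\frac\varepsilon c\Big)\Big\},\qquad 
N^*=\frac{V\log(2u/\varepsilon)+L}{\Delta^2\varepsilon u}+\frac L{c\,\omega^2}.\tag{7}$$

Note that $u\Delta\le\omega\le\Delta$. The number $\omega$ will turn out to be the precision with which the target prior has to be known.

**Theorem 2.** *There is $C=C(a)$ with the following property. Suppose that (6) holds and*

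$$\min(n,m)\ge CN^*,\qquad |\widetilde c/c-1|\le\omega/C,\qquad|\pi_0-\pi|\le u/C.\tag{8}$$

*Then, with probability at least $1-\delta$,*
$$\mathcal E(\widehat A)\le\tfrac97\inf_{A\in\mathcal A}\mathcal E(A)+\tfrac27\,\varepsilon.$$

*Proof.* Let $\beta\le a^2/4$ be a small constant, chosen below in terms of $a$. The constant $C$ is chosen after $\beta$. Factors hidden in $\lesssim$ do not depend on $\beta$.

*Step 1: the coefficients.* Put $\xi=\beta\omega/5$. By (8) we may assume that $|\widetilde c/c-1|\le\xi$ and $|\pi_0-\pi|\le\beta u$. In particular, $\gamma,\widetilde\gamma\ge ac/2$ and $\widetilde c\le2c$.

Chernoff's inequality gives $\Pr(|\widehat\gamma/\gamma-1|>\xi)\le2\exp(-n\gamma\xi^2/3)$, and similarly for the target. Since $\min(n,m)\ge CL/(c\omega^2)$, both relative errors are at most $\xi$ with probability at least $1-\delta/2$. We work on this event.

Let $R=\widehat{\widetilde\gamma}/\widehat\gamma$ and $t_1=\pi R$. Then
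$$\frac{t_1}t=\frac{\widetilde c}c\cdot\frac{\widehat{\widetilde\gamma}}{\widetilde\gamma}\cdot\frac\gamma{\widehat\gamma},$$
so $|t_1-t|\le5\xi=\beta\omega$. It follows that $R\le1/a$, that $|R-1|\le2\Delta/a$, and that $t_1,\widehat t\in[a/2,1-a/2]$. Since $\pi_0/\widehat t=\pi/t_1$, formula (2) gives
$$\widehat g-g(t_1)=\widehat k-k(t_1)=\frac{(R-1)(\pi_0-\pi)}{2(1-\widehat t)(1-t_1)},$$
whose modulus is $\lesssim\beta u\Delta$. Now use Lemma 1(iv) together with $\kappa\omega\le u\Delta$, $\omega^2\le u\Delta$ and $u\Delta\le\omega$. This yields

$$|\widehat g-g|\lesssim\beta u\Delta,\qquad|\widehat k-k|\lesssim\beta\omega.\tag{9}$$

As $\omega\le\Delta\le|k|/2$, the numbers $\widehat k$ and $k$ have the same sign when $\beta$ is small. Hence $\widehat A$ maximizes over $\mathcal A$ the function
$$G=(\widehat g\,\widehat Q-\widehat P-\widehat k\,\widehat Q_1)/k.$$

*Step 2: uniform deviations.* For a signed measure $\mu$, write $\mu[A]=\mu(A^*)-\mu(A)$. Let $D=A\triangle A^*$. The classes $\{A\setminus A^*:A\in\mathcal A\}$ and $\{A^*\setminus A:A\in\mathcal A\}$ have VC dimension at most $V$. So do their products with $\{\widetilde S=1\}$.

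Apply Lemma 2 six times, with $\eta=\beta u\Delta$, $\nu=\varepsilon/u$ and $\delta/12$ in place of $\delta$. The first term of $N^*$ provides the required sample size. Since $P\le Q/a$ and $Q_1\le Q$, with probability at least $1-\delta/2$ we have

$$|(\widehat\mu-\mu)[A]|\lesssim\beta\Delta\,(uQ(D)+\varepsilon)\tag{10}$$

for all $A\in\mathcal A$ and $\mu\in\{P,Q,Q_1\}$.

*Step 3: comparison of the criteria.* By (4),
$$k(G-W)=\widehat g(\widehat Q-Q)-(\widehat P-P)-\widehat k(\widehat Q_1-Q_1)+(\widehat g-g)Q-(\widehat k-k)Q_1.$$
The first three terms are controlled by (10) and the fourth by (9). For the fifth, the inequality $Q_1(D)\le\min\{Q(D),2c\}$ gives
$$\omega Q_1(D)\le\Delta(u+\varepsilon/c)Q_1(D)\le\Delta(uQ(D)+2\varepsilon).$$
Dividing by $|k|\ge2\Delta$, we obtain $|(G-W)[A]|\lesssim\beta(uQ(D)+\varepsilon)$.

Lemma 1(i) and (6) give $W[A]=\mathcal E(A)$ and $uQ(D)\le\mathcal E(A)+\varepsilon$. For small $\beta$, therefore,
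$$|G[A]-\mathcal E(A)|\le(\mathcal E(A)+\varepsilon)/8\qquad\text{for all }A\in\mathcal A.$$
Since $G[\widehat A]\le G[A]$, we conclude that $7\mathcal E(\widehat A)-\varepsilon\le9\mathcal E(A)+\varepsilon$ for all $A\in\mathcal A$. ∎

**Remark 1.** Let $\pi_0=\pi$, $\widetilde c=c$ and $N=\min(n,m)$. This includes the model of Mielniczuk and Wawrzeńczyk (2025).

(i) The Bayes risk is attainable for all $P_\pm$ and all propensities. Let $\mathcal A$ consist of unions of dyadic cubes of side $2^{-j}$ in $[-j,j)^p$, where $j\to\infty$ so slowly that $V=o(N)$. Such unions approximate $A^*$ in $Q$-measure. Theorem 2 with $u=\varepsilon$ then gives $\mathcal E(\widehat A)\to0$ in probability.

(ii) We always have
$$c\,(u+\varepsilon/c)^2\ge4u\varepsilon.\tag{11}$$
Thus the last entry of $\omega$ affects the tolerable drift, but not the order of $N^*$. If $A^*\in\mathcal A$ and $cN\Delta^2/L$ exceeds a constant depending on $a$, the choice $u=\varepsilon$ gives, with probability at least $1-\delta$,
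$$\mathcal E(\widehat A)\lesssim\frac1\Delta\Big(\sqrt{\frac{V+L}N}+\kappa\sqrt{\frac L{cN}}+\frac L{cN}\Big).$$
The dimension $V$ is not divided by the label frequency, in contrast with the one-sample rate $\sqrt{V/(ne_{\min})}$ for a known propensity. At $t=t^*$, the cost of scarce labels falls from order $(cN)^{-1/2}$ to order $(cN)^{-1}$. For $\pi=1/2$ we have $\kappa=\Delta$, so a small shift does not inflate the middle term.

## 3. Optimality of the empirical Bayes rule

We state the lower bounds in Section 3.1, construct the least favorable models in Section 3.2, and complete the proof in Section 3.3.

### 3.1. Lower bounds

Fix $\pi,t,c,\varepsilon,u,\delta$ and $\mathcal A$, and let $\omega$ be given by (7).

A model is *regular* if $|w|\ge u$ holds $Q$-almost surely and $\mathcal A$ contains a Bayes rule. A procedure *succeeds* on a model if its excess risk is at most $\varepsilon$ with probability at least $1-\delta$. Procedures may be randomized, may return sets outside $\mathcal A$, and may depend on all the fixed quantities.

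Following an idea of Massart and Nédélec (2006), call $\mathcal A$ *$d$-rich* if there are arbitrarily large finite sets all of whose $d$-element subsets are cut out by $\mathcal A$. Half-spaces in $\mathbb R^p$ have $V=p+1$ and are $\lfloor p/2\rfloor$-rich. Indeed, among the points $(i,i^2,\dots,i^p)$, the inequality $\prod_{j\in I}(i-j)^2\le0$ cuts out those with $i\in I$.

**Theorem 3.** *There is $C=C(a)$ such that the following holds for $V\ge4$, $0<c\le1/2$, $0<\varepsilon\le u\le1/C$ and $0<\delta\le1/8$. Let $\mathcal M$ consist of the regular models with source prior $\pi$, source label frequency in $[c/2,2c]$, and target prior $t'$ satisfying*
$$|t'-t|\le\min(C\omega,a/2),\qquad|t'-\pi|\ge\Delta/2.$$

*(i) If a procedure succeeds on all models in $\mathcal M$ with equal propensities, then*
$$\min(n,m)\ge\frac1C\Big(\frac{V+L}{\Delta^2\varepsilon u}+\frac L{c\,\omega^2}\Big).$$
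*If $\mathcal A$ is $d$-rich with $d\ge2$, the same holds with $d\log(2u/\varepsilon)$ in place of $V$.*

*(ii) Whatever $n$ and $m$ are, no procedure succeeds on all models in $\mathcal M$ whose ratio of target to source label frequency is within $C\omega$ of 1.*

*(iii) Whatever $n$ and $m$ are, no procedure succeeds on all regular models with equal propensities whose priors $(\pi',t')$ satisfy $t'/\pi'=t/\pi$ and $|\pi'-\pi|\le Cu$.*

**Remark 2.** Every model in $\mathcal M$ has shift $\Delta'\ge\Delta/2$ and $\kappa'\le\kappa+C\omega$. Since $\kappa\omega\le u\Delta$ and $\omega^2\le u\Delta$, its own quantities (7) are $\gtrsim\omega$ and $\lesssim N^*$, respectively. Theorem 2, with $a/2$ in place of $a$, thus applies uniformly to the family in part (i).

Consequently, **the minimax sample size for this family is of order $N^*$** for half-spaces with $p\ge4$, and for every class with $V\ge4$ when $u=\varepsilon$. In the remaining cases the bounds differ only by the factor $\log(2u/\varepsilon)$ multiplying $V$. Parts (ii) and (iii) show that the other two conditions in (8) are sharp up to constants.

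### 3.2. Least favorable models

We work under the assumptions of Theorem 3. The first lemma extends values prescribed on a few points to a full model.

**Lemma 3.** *Let masses $Q(x)$, values $v(x)\in(-1,1)$ and propensities $e(x)$ be prescribed on a finite set $T$, with $Q(T)\le a/8$ and*
$$Q_1(T)=\sum_{x\in T}Q(x)e(x)\frac{1+v(x)}2\le tc.$$
*After adding two points $x_+,x_-$, these values extend to a model with priors $\pi,t$, equal propensities and label frequency $c$, in which*
$$v(x_\pm)=\pm(1-a/2),\quad e(x_\pm)\le8c/7,\quad w(x_+)\ge1/6,\quad w(x_-)\le-3/4.$$
*The observable laws at $x_\pm$ depend on the prescribed values only through $Q(T)$, $\int_Tv\,dQ$ and $Q_1(T)$.*

*Proof.* Define the masses $q_\pm$ of $x_\pm$ by
$$q_++q_-=1-Q(T),\qquad(1-a/2)(q_+-q_-)=2t-1-\int_Tv\,dQ.$$
They are positive, since $|q_+-q_-|\le(1-15a/8)/(1-a/2)\le1-a$. Define $P_\pm$ by (3).

Target positives have mass at least $t-a/8\ge7t/8$ on $\{x_+,x_-\}$. Some common propensity in $[0,8c/7]$ at these two points therefore makes the total labeled mass equal to $tc$. Finally, $w(x_+)\ge3/4-4/7>1/6$ and $w(x_-)\le v(x_-)\le-3/4$. The last claim is clear from the construction. ∎

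The next lemma shows that an uncertainty of order $\omega$ about $t$ can reverse the Bayes decision. Primes refer to the second model.

**Lemma 4.** *On any three points $x_0,x_+,x_-$ there are models $M,M'$ with source prior $\pi$ and target priors $t,t'$ such that:*

*(i) They have the same $P,Q,P_1,Q_1$. Model $M$ has equal propensities and label frequency $c$, while $\widetilde e'=(t/t')e'$ in $M'$. All propensities are at most $3/4$.*

*(ii) We have $|t'-t|\lesssim\omega$, $|t'-t|\le a/100$ and $|t'-\pi|\ge\Delta/2$.*

*(iii) At $x_\pm$ we have $|w|,|w'|\ge1/7$. At $x_0$, the values of $w$ and $w'$ have opposite signs and moduli at least $\max\{u,2\varepsilon/Q(x_0)\}$.*

*(iv) All propensities vanish at $x_0$, unless $\omega=\Delta(u+\varepsilon/c)$.*

*Proof.* Put $\zeta=a/100$ and $H=64/a^2$. We choose a small $\beta=\beta(a)<1$ in Case 1, and afterwards the upper bound on $u$ in Case 2.

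In both cases $M$ comes from Lemma 3 with $T=\{x_0\}$. Model $M'$ comes from Lemma 1(iii), with

$$v'=\frac{g(t')-g+kv}{k(t')},\qquad\widetilde e'=e\,\frac{1+v}{1+v'},\qquad e'=\frac{t'}t\,\widetilde e'.\tag{12}$$

Provided these values are admissible, they preserve $P$, $Q$, $Q_1$ and $P_1=(\pi/t)Q_1$.

*Case 1: $\omega\le\beta\Delta$.* For $\sigma\in\{0,1/2\}$ consider
$$f_\sigma(z)=g(z)-\sigma k(z)=\frac12\Big(\frac{(1+\sigma)\pi}z+\frac{(1-\sigma)(1-\pi)}{1-z}\Big).$$
This function satisfies $\ddot f_\sigma\ge1/2$ and tends to infinity at both ends of $(0,1)$. Choose $\sigma$ and a number $\bar u$ as follows.

- If $\omega=\min\{u\Delta/\kappa,\sqrt{u\Delta}\}$, take $\sigma=0$ and $\bar u=u$. Then $|\dot f_\sigma(t)|\ge\kappa$.
- Otherwise $\omega=\Delta(u+\varepsilon/c)$. Take $\bar u=u+\varepsilon/c$, and choose $\sigma$ with $|\dot f_\sigma(t)|\ge1/8$. This is possible because $\dot f_0-\dot f_{1/2}=\dot k/2\ge1/4$.

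Either way, $\bar u\Delta\le\omega$, so $\bar u\le\beta$.

Move from $t$ in a direction in which $f_\sigma$ increases, until reaching a point $t'$ with $f_\sigma(t')-f_\sigma(t)=H\bar u\Delta$. Then
$$|\dot f_\sigma(t)|\,|t'-t|+|t'-t|^2/4\le H\bar u\Delta,$$
which gives $|t'-t|\le8H\omega\le8H\beta\Delta$. For small $\beta$ this proves (ii). By Lemma 1(iv) and (12), it also ensures that $k(t')/k\in[1/2,2]$, and that $|v'-v|\le\zeta$ whenever $|v|\le1$.

At $x_0$ prescribe
$$Q(x_0)=\frac{a\varepsilon}{8\bar u},\qquad v(x_0)=\sigma-\frac{H\bar u\Delta}{2k},\qquad e(x_0)=\frac{2\sigma}{1+v(x_0)}.$$
For small $\beta$ we have $|v(x_0)-\sigma|\le H\beta/4\le\zeta$, so $e(x_0)\le0.67$. Also $\widetilde s(x_0)=\sigma$. If $\sigma=1/2$, then $\bar u\ge\varepsilon/c$, and hence $Q_1(x_0)\le ac/8\le tc$. Lemma 3 therefore applies.

At all three points, $|v|\le1-a/2$ and $e\le0.67$. Thus $|v'|<1$ and $(1+v)/(1+v')\le1/0.98$. Together with $t'/t\le1.01$, this proves (i).

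By construction, $r(x_0)=f_\sigma(t)+H\bar u\Delta/2$, so
$$kw(x_0)=-H\bar u\Delta/2,\qquad k(t')w'(x_0)=f_\sigma(t')-r(x_0)=H\bar u\Delta/2.$$
The numbers $k$ and $k(t')$ have the same sign and moduli at most $2\Delta/a$. Hence $w(x_0)$ and $w'(x_0)$ have opposite signs and moduli at least
$$aH\bar u/4=16\bar u/a=2\varepsilon/Q(x_0),$$
which also exceeds $u$. At $x_\pm$ we have $|w'-w|\le\zeta$. This proves (iii), and (iv) follows from the choice of $\sigma$.

*Case 2: $\omega>\beta\Delta$.* For $u\le\beta/2$, definition (7) gives
$$\kappa<u/\beta,\qquad\Delta<u/\beta^2,\qquad c<2u/\beta.$$
The upper bound on $u$ can thus make $\kappa$, $\Delta$ and $c$ smaller than any given constant depending on $a$.

Take $t'=2\pi-t$, which reverses the direction of the shift. Then $|t'-t|=2\Delta<2\omega/\beta$, and (ii) follows. Prescribe $Q(x_0)=a/8$, $v(x_0)=1/2$ and $e(x_0)=0$. We have
$$\frac k{k(t')}=-\frac{t'(1-t')}{t(1-t)},\qquad\Big|\frac{g(t')-g}{k(t')}\Big|\lesssim\kappa+\Delta.$$
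By (12), $|v'+v|\lesssim\kappa+\Delta$, so we may assume that $|v'+v|\le\zeta$ and $c\le\zeta$.

It follows that $|v'|\le1-0.49a$, and the propensities in (12) are at most $1.01\cdot(8\zeta/7)\cdot2/(0.49a)<3/4$. Moreover, $w(x_0)=1/2$, $w'(x_0)\le-1/3$ and $|w'(x_\pm)|\ge3/4-3\zeta$. For $u\le a/48$, all the claims follow. ∎

### 3.3. Proof of Theorem 3

Call two models *incompatible* if no set has excess risk at most $\varepsilon$ in both. A procedure that succeeds on two incompatible models yields a test between them with both error probabilities at most $\delta$. By the Bretagnolle–Huber inequality (see Tsybakov, 2009, Chapter 2), these probabilities sum to at least $\frac12\exp(-\mathrm{KL})$. Here $\mathrm{KL}$ is the Kullback–Leibler divergence between the two laws of the data. Hence

$$\mathrm{KL}\ge\log\frac1{4\delta}\ge\frac L3.\tag{13}$$

Unless stated otherwise, models are placed on points shattered by $\mathcal A$.

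**(i)** We prove a bound for each summand. Their maximum is within a constant factor of their sum.

*The terms with denominator $\Delta^2\varepsilon u$.* Let $T$ consist of $B$ blocks of $J$ points each, where $2\le J\le2u/\varepsilon$. Put
$$\bar u=1024u/a\le1/2,\qquad q=\frac{32\varepsilon}{B\bar u},$$
so that $BJq\le a/16$. For $z\in\{1,\dots,J\}^B$, set $v=\bar u$ at point $z_j$ of block $j$, and $v=-\bar u$ elsewhere on $T$. Set $e=0$ on $T$. We use two families of masses:

- Family I has $Q(x)=q$, and hence $P(x)=q(g-kv(x))$.
- Family II has $Q(x)=qg/(g-kv(x))$, and hence $P(x)=qg$.

In both families $Q(x)\in[q/2,2q]$, so Lemma 3 applies. The three quantities in its last sentence do not depend on $z$. Therefore the observable target law is free of $z$ in Family I, and the observable source law is free of $z$ in Family II. Let $N$ be the size of the other sample: $N=n$ in Family I and $N=m$ in Family II.

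For two values of $z$, the laws of one observation from that sample differ at no more than $2B$ points. At these points the masses are at least $q/4$ and differ by $\lesssim q\bar u\Delta$. Bounding the divergence of one observation by its $\chi^2$-divergence gives

$$\mathrm{KL}\lesssim NBq\bar u^2\Delta^2\lesssim N\Delta^2\varepsilon u.\tag{14}$$

Each block on which a set differs from the Bayes rule contributes at least $q\bar u/2=16\varepsilon/B$ to its excess risk. For $B=1$ and $J=2$ the two models are thus incompatible, and (13) and (14) give $N\gtrsim L/(\Delta^2\varepsilon u)$.

For general $B$ and $J$, let $z$ be uniform. Define $\widehat z_j$ as the index of the unique point of the returned set in block $j$, and arbitrarily if there is no unique such point. When the excess risk is at most $\varepsilon$, at most $B/16$ coordinates of $\widehat z$ are wrong. If the procedure succeeds for every $z$, the average of the probabilities $p_j=\Pr(\widehat z_j=z_j)$ is therefore at least $1-1/16-\delta>3/4$.

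Write $I$ for mutual information and $\mathrm{kl}$ for the divergence between Bernoulli laws. Independence of the $z_j$, data processing and convexity give Fano's bound
$$I(z;\text{data})\ge\sum_jI(z_j;\widehat z_j)\ge\sum_j\mathrm{kl}(p_j,1/J)\ge B\,\mathrm{kl}(3/4,1/J)\gtrsim B\log J.$$
The mutual information is at most the largest pairwise divergence. By (14),
$$N\gtrsim\frac{B\log J}{\Delta^2\varepsilon u}.$$

The Bayes rule selects $B+1$ of the $BJ+2$ support points. For any class we may take $J=2$ and $B=\lfloor(V-2)/2\rfloor$. For a $d$-rich class we may take $B=d-1$ and $J=\lfloor2u/\varepsilon\rfloor$, on a set witnessing richness. With either choice all the models belong to $\mathcal M$, and the required bounds follow for both $n$ and $m$.

*The term $L/(c\omega^2)$.* If $\omega=\Delta(u+\varepsilon/c)$, then (11) reduces this term to one already treated. Otherwise take $M,M'$ from Lemma 4, whose propensities then vanish at $x_0$.

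Let $M_1$ be $M'$ with $\widetilde e'$ used in both samples, and let $M_2$ be $M'$ with $e'$ used in both samples. Their label frequencies are $ct/t'$ and $c$. Their functions $w$ agree with $w'$ at $x_0$ and differ from it by at most $0.01$ at $x_\pm$. Hence both belong to $\mathcal M$, have equal propensities, and are incompatible with $M$.

The observable laws of $M_1$ and $M$ differ only in the source, where $s(x)$ is multiplied by $t/t'$. Since $s\le3/4$, the $\chi^2$ bound for Bernoulli laws gives
$$\mathrm{KL}\le n\Big(\frac t{t'}-1\Big)^2\int\frac s{1-s}\,dP\lesssim nc\,\omega^2.$$
The observable laws of $M_2$ and $M$ differ only in the target, where $\widetilde s(x)$ is multiplied by $t'/t$. In the same way, $\mathrm{KL}\lesssim mc\,\omega^2$. By (13), $\min(n,m)\gtrsim L/(c\omega^2)$.

**(ii)** The models of Lemma 4 belong to $\mathcal M$, are incompatible, and have identical observable laws. Their ratios of label frequencies are $1$ and $t/t'$, with $|t/t'-1|\lesssim\omega$. Success on both would contradict (13).

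**(iii)** Put $\bar u=16u/a$. Apply Lemma 3 with $T=\{x_0\}$, $Q(x_0)=a/8$, $v(x_0)=-\bar u$ and $e(x_0)=0$. Let $\lambda=(1-\bar u)/(1+\bar u)$. Define a second model with the same $Q$ by
$$1-v'=\lambda(1-v),\qquad1-t'=\lambda(1-t),\qquad\pi'=\frac{\pi t'}t,\qquad e'=\widetilde e'=e\,\frac{1+v}{1+v'}.$$
Then $\int v'\,dQ=2t'-1$, $v\le v'\le\min(1,v+4\bar u)$ and $|\pi'-\pi|\le2\bar u/a$. For small $u$ this is a valid model.

The construction preserves $Q$, $Q_1$, $P_-$ and the ratio $\pi/t$. It therefore also preserves
$$P=\frac\pi t\,Q+\Big(1-\frac\pi t\Big)P_-,\qquad P_1=\frac\pi t\,Q_1.$$
We have $w(x_0)=-\bar u$ and $w'(x_0)=\bar u$, while $|w'|\ge1/6-4\bar u\ge u$ at $x_\pm$. Both models are thus regular. They are incompatible because $Q(x_0)\bar u=2u\ge2\varepsilon$. Their observable laws coincide, so (13) again excludes success on both. ∎

## 4. Summary

Under label shift, the Bayes rule for augmented PU data can be learned with no knowledge of the form of the selection bias. The propensities of the two samples need not coincide. It is enough that their label frequencies agree to relative precision of order $\omega$, that the source prior is known to precision of order $u$, and that both samples have size of order $N^*$. The first two requirements are necessary up to constants. So is the third for half-spaces and, without a margin condition, for every class with $V\ge4$.

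Some questions remain open. Our constants depend on the distance of the priors from 0 and 1, and the lower bounds assume $c\le1/2$ and small $u$. Under a margin condition, a factor $\log(2u/\varepsilon)$ remains undetermined for classes that are not rich. We have not studied the computation of (5) or its performance on benchmark data.
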